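# Estimating the Distance to Fourier Dimension $k$ to Small Constant Error Takes Nearly $2^k$ Queries, Classical or Quantum

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Boolean function is $k$-dimensional if it is a function of $k$ parities. At constant distance, this property can be tested with about $2^{k/2}$ classical queries or $O(k)$ quantum queries. We show that both savings over the truth-table size $2^k$ almost disappear when the task is to estimate the distance to the property accurately.

For every sufficiently small fixed $\epsilon$ and all large $k$, estimating this distance to within $\pm\epsilon$ has query complexity $2^{(1-\epsilon^{\Theta(1)})k}$, both for adaptive classical algorithms and for quantum algorithms. For nonadaptive classical algorithms we find the exact exponent for every fixed $\epsilon<1/4$ outside a discrete set. We also show that in Simon's problem with a small constant agreement rate, the quadratic loss of Fourier sampling is necessary up to a logarithmic factor unless exponentially many queries are made.

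The main tool is a cutoff function that detects heavily queried cosets of a random subspace but changes very little when one query is added.

**Key words.** Property testing, tolerant testing, Fourier dimension, quantum query complexity, linear hashing

**AMS subject classifications.** 68Q12, 68Q17, 68W20, 06E30

## 1. Introduction

Property testing is useful when recognizing a structure is much cheaper than learning it. Having a low-dimensional Fourier spectrum is a good example. A function of $k$ parities has a truth table of $2^k$ free bits, so learning it takes $\Omega(2^k)$ queries. Gopalan, O'Donnell, Servedio, Shpilka and Wimmer [GOS+11] showed that the property is testable with $O(k2^{2k}/\epsilon)$ queries, whatever the number of variables, and proved a lower bound of $\Omega(2^{k/2})$. After an improvement in [AK13], Chen [Che26] reached $\tilde O(2^{k/2}/\epsilon)$ queries and gave a quantum tester with $O(k/\sqrt\epsilon)$ queries. The exponential quantum advantage is that of Simon's algorithm [Sim97]: a function has low Fourier dimension exactly when it has a large space of periods.

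A *tolerant* tester [PRR06] must also accept functions that are close to the property. Chen showed that tolerance costs little when the two distance thresholds differ by a large enough constant factor: $\tilde O(2^{k/2}/\epsilon)$ classical or $\tilde O(k/\epsilon)$ quantum queries still suffice. Those testers measure Fourier weight, which determines the distance only up to a constant factor. This leaves the question of whether the distance itself can be estimated at a similar cost.

We show that it cannot. As the error tends to zero, the exponents of both the classical and the quantum query complexity tend to that of learning.

### 1.1. Dimensionality, distance, and agreement

A function $g$ on $\mathbb F_2^n$, where $n\ge k$, is *$k$-dimensional* if it is constant on the cosets of some subspace of codimension $k$. For $g:\mathbb F_2^n\to\{-1,1\}$, this says that its Fourier support spans at most $k$ dimensions.

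**Definition 1.1.** For a finite set $\Sigma$ and $f:\mathbb F_2^n\to\Sigma$, let $\mathrm{agr}_k(f)$ be the maximum of $\Pr_x[f(x)=g(x)]$ over $k$-dimensional $g:\mathbb F_2^n\to\Sigma$. Let $\mathrm{dist}_k(f)=1-\mathrm{agr}_k(f)$.

Let $R_\epsilon(k)$ be the number of queries that a randomized algorithm needs to estimate $\mathrm{dist}_k(f)$ to within $\pm\epsilon$ with probability $2/3$, in the worst case over $n$ and Boolean $f$. Define $R^{\rm na}_\epsilon(k)$ in the same way for nonadaptive randomized algorithms, and $Q_\epsilon(k)$ for quantum algorithms.

Throughout, error and distance parameters are fixed and $k\to\infty$. Constants hidden in query bounds may depend on the fixed parameters. We count only queries, and $\log$ is to base 2.

### 1.2. Our results and techniques

#### 1.2.1. Estimating the distance

**Theorem 1.2. [Distance estimation]** *There are absolute constants $c,C>0$ such that for every fixed $0<\epsilon\le 1/50$ and all large $k$,*
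$$2^{(1-C\epsilon^{0.38})k}\le Q_\epsilon(k)\le R_\epsilon(k)\le 2^{(1-c\epsilon)k}
\qquad\text{and}\qquad R_\epsilon(k)\ge 2^{(1-C\epsilon^{2/3})k}.$$

The lower bounds hold for functions of $k+O(\log(1/\epsilon))$ variables. So for every $\delta>0$ there is a constant accuracy at which a quantum algorithm needs $N^{1-\delta}$ queries to a truth table of length $N$, although ordinary testing takes $O(\log N)$ quantum queries.

The hard functions are easy to describe. Hide a subspace $H$ of constant dimension $j\ge2$, and take a random function with an odd number of $-1$'s on each coset of $H$. The parity constraint rules out ties, which moves the function closer to being constant on the cosets. Yet the values on any proper subset of a coset are uniform. The classical bound then follows from the load of a random linear hash function.

The quantum bound needs more. A quantum algorithm can notice the constraint once it holds half of a coset in superposition. A direct hybrid argument charges each query the square root of the probability of reaching this state. That probability can be too large for the bound we want, for instance when the queried points form a subspace. We replace the bad event by a gradual cutoff, which tracks the density of every small pattern in the query set. A pattern of $s$ points is allowed density $\rho^{s^\gamma}$, where $\gamma=\log(3/2)$. With this choice, the bounds on smaller patterns control the change in each larger pattern (Theorem 3.1).

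Exponential quantum hardness persists at arbitrarily small constant distances.

**Theorem 1.3. [Multiplicative approximation]** *Fix $0<\epsilon_1\le1/25$ and $\epsilon_1<\epsilon_2<\frac54\epsilon_1$. Distinguishing $\mathrm{dist}_k(f)\le\epsilon_1$ from $\mathrm{dist}_k(f)\ge\epsilon_2$ for Boolean $f$ requires $\Omega(2^{k/3})$ quantum queries and $\Omega(2^{3k/4})$ classical queries.*

In contrast, $O(k)$ quantum queries suffice when $\epsilon_2\ge2\epsilon_1$, by Theorem 1.5(1) below.

#### 1.2.2. The exact nonadaptive exponent

Let $\lambda_t$ be the least uniform error with which a polynomial of degree at most $t$ approximates $|y|$ on $[-1,1]$. Thus $\lambda_1=1/2$ and $\lambda_2=\lambda_3=1/8$. Bernstein [Ber14] proved that $t\lambda_t$ tends to a positive limit, which is $0.2801\ldots$ [VC85].

**Theorem 1.4. [Nonadaptive estimation]** *Fix $t\ge2$ and $\epsilon$ with $\lambda_t<2\epsilon<\lambda_{t-1}$. Then*
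$$\Omega\big(2^{(1-1/t)k}\big)\le R^{\rm na}_\epsilon(k)\le O\big(k^32^{(1-1/t)k}\big).$$

The algorithm restricts $f$ to $O(k^2)$ dimensions. It then uses $t$-wise collisions to estimate $t$ moments of the coset averages, for all subspaces at once. The use of polynomial approximation and moment matching follows work on estimating $L_1$ norms in statistics [LNS99, CL11].

#### 1.2.3. Applications to Simon's problem and proofs of proximity

For larger ranges, estimating $\mathrm{agr}_k$ is an agnostic version of Simon's problem. Fourier sampling approximates the agreement with a quadratic loss. We show that this loss is nearly optimal.

**Theorem 1.5. [Agnostic Simon's problem]** *Fix $0<b<a\le1$. Consider distinguishing $\mathrm{agr}_k(f)\ge a$ from $\mathrm{agr}_k(f)\le b$ for $f:\mathbb F_2^n\to\mathbb F_2^r$, in the worst case over $n$ and $r$.*

1. *If $b<a^2$, then $O(k)$ quantum queries suffice.*
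2. *If $a\le1/100$ and $b\ge14a^2\log(1/a)$, then $\Omega(2^{k/3})$ quantum queries are necessary.*
3. *For every $\delta>0$ there are $c,a_0>0$ such that, if $a\le a_0$ and $b\ge a^{1+c}$, then $\Omega(2^{(1-\delta)k})$ quantum queries are necessary.*

Part 1 is the standard analysis of Fourier sampling and is included for comparison. We also obtain a nearly maximal separation between classical proofs of proximity and quantum testers (Corollary 6.1).

Two gaps remain. We do not determine the power of $\epsilon$ in Theorem 1.2. We also do not know whether quantum algorithms with $\mathrm{poly}(k)$ queries can achieve an approximation ratio between $5/4$ and $2$ at small distances.

**Organization of the paper.** Section 2 covers coset averages and hashing. Section 3 constructs the cutoff function. Section 4 gives the estimation algorithm, Section 5 the lower bounds, and Section 6 the applications.

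## 2. Preliminaries

We write $V=\mathbb F_2^n$, $N=2^n$, $\chi_\alpha(x)=(-1)^{\langle\alpha,x\rangle}$ and $\hat f(\alpha)=\mathbf E[f\chi_\alpha]$. Norms of real functions on $V$ use the uniform probability measure. A distribution on strings is *$d$-wise uniform* if any $d$ coordinates are independent and uniform. We identify $\{-1,1\}$ with $\mathbb F_2$ when convenient.

### 2.1. Averaging over cosets

For $f:V\to\mathbb R$ and a subspace $H$, put
$$f_H(x)=\mathop{\mathbf E}_{h\in H}f(x+h)=\sum_{\alpha\in H^\perp}\hat f(\alpha)\chi_\alpha(x),
\qquad \mathrm{cor}_k(f)=\max_{\operatorname{codim}H\le k}\|f_H\|_1 .$$
The quantity $\mathrm{cor}_k$ is a seminorm. Averaging does not increase the $L_1$ norm, so the maximum is attained at codimension exactly $k$.

**Fact 2.1.** *For Boolean $f$ we have $\mathrm{dist}_k(f)=(1-\mathrm{cor}_k(f))/2$. For real $f$ we have $\mathrm{cor}_k(f)^4\le2^k\sum_\alpha\hat f(\alpha)^4$.*

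*Proof.* The closest function that is constant on cosets of $H$ takes the majority value on each coset. This gives the first claim. For the second, use $\|f_H\|_1^2\le\sum_{\alpha\in H^\perp}\hat f(\alpha)^2$ and Cauchy–Schwarz. □

### 2.2. Hashing a set into random cosets

The maximum load of linear hashing was studied in [ADM+99]. The exponential potential in the next proof is due to Jaber, Kumar and Zuckerman [JKZ25].

**Proposition 2.2.** *Let $S\subseteq V$, and let $H$ be a uniformly random subspace of codimension $k\ge1$. The probability that some coset of $H$ contains at least $t$ points of $S$ is at most $6|S|/2^{(1-1/t)k}$.*

*Proof.* Let $j=n-k$ and choose $h_1,\dots,h_j\in V$ independently and uniformly. With probability at least $1/2$ they are linearly independent, and given this, their span is distributed as $H$. Put $z=(e2^k)^{1/t}$ and
$$\ell_i(x)=\#\{u\in\mathbb F_2^i: x+u_1h_1+\dots+u_ih_i\in S\},\qquad Z_i=\mathbf E_x\,z^{\ell_i(x)}\ge1 .$$
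Since $\ell_{i+1}(x)=\ell_i(x)+\ell_i(x+h_{i+1})$, we have $\mathbf E_{h_{i+1}}Z_{i+1}=Z_i^2$. By Jensen's inequality,
$$\mathbf E\ln Z_j\le2^j\ln Z_0\le z|S|/2^k .$$
If the $h_i$ are linearly independent and some coset of their span contains $t$ points of $S$, then $Z_j\ge z^t/2^k=e$. Markov's inequality bounds the desired probability by $2z|S|/2^k\le 6|S|/2^{(1-1/t)k}$. □

## 3. A structural theorem about heavily loaded cosets

Let $U=\mathbb F_2^j$, $m=2^j$ and $n>j$. Throughout the paper,
$$\gamma=\log(3/2)=0.5849\ldots$$

**Theorem 3.1. [Cutoff Theorem]** *Let $2\le t\le m$. There is a function $\phi(S,A)\in[0,1]$, defined for sets $S\subseteq V$ and injective linear maps $A:U\to V$, with the following properties.*

1. *$\phi(\emptyset,A)=0$.*
2. *If some coset of $A(U)$ contains at least $t$ points of $S$, then $\phi(S,A)=1$.*
3. *For every $S$ and $x$, and uniformly random injective $A$,*
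$$\mathbf E_A\big[(\phi(S\cup\{x\},A)-\phi(S,A))^2\big]\le\sigma^2,
\qquad\text{where }\ \sigma=\frac{t\,2^{(m+1)/2}}{N^{1-t^{-\gamma}}}.$$

A *pattern* is a nonempty set $T\subseteq U$ with $|T|\le t$. For any linear map $A:U\to V$, its *density* in $S$ is
$$p_T(S,A)=\Pr_{y\in V}[\,y+A(T)\subseteq S\,].$$
Set $\rho=N^{-1/t^\gamma}$ and define
$$\phi(S,A)=\min\Big\{1,\ \max_T\ \frac{p_T(S,A)}{\rho^{|T|^\gamma}}\Big\}.\tag{3.1}$$
Call $T$ *light* if $p_T(S,A)\le\rho^{|T|^\gamma}$.

Fix $S$ and $x$. For a pattern $T$ containing $0$, let $\mathcal E(T)$ be the event that

- $x+Au\in S$ for all $u\in T\setminus\{0\}$, and
- every pattern contained in $\mathrm{span}(T)$ is light.

This event depends only on the restriction of $A$ to $\mathrm{span}(T)$. The next lemma bounds its probability by roughly the *square* of the density allowed to $T$.

**Lemma 3.2.** *If $A$ is uniform among all linear maps $U\to V$, then $\Pr[\mathcal E(T)]\le\rho^{2|T|^\gamma-2}$.*

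*Proof.* We use induction on $s=|T|$. For $s=1$ the bound is $1$.

Let $s\ge2$, and let $W=\mathrm{span}(T)$ have dimension $w$. Every nonzero linear functional on $W$ equals $1$ somewhere on $T$. The average number of such points, over nonzero functionals, is
$$(s-1)\frac{2^{w-1}}{2^w-1}\le\frac s2,$$
because $s\le2^w$. So there is a functional $\ell$ for which $T_1=\{u\in T:\ell(u)=1\}$ has size $s_1$ with $1\le s_1\le s/2$. Let $T_0=T\setminus T_1$ and $s_0=|T_0|$, and pick $u_1\in T_1$. Both $T_0$ and $T_1+u_1$ lie in $\ker\ell$.

The event $\mathcal E(T)$ implies three things:

- $\mathcal E(T_0)$ holds;
- $T_1+u_1$ is light;
- the point $y=x+Au_1$ satisfies $y+A(T_1+u_1)\subseteq S$.

The restriction of $A$ to $\ker\ell$ decides the first two. Given this restriction, $y$ is uniform, so the third has conditional probability $p_{T_1+u_1}(S,A)$. Therefore
$$\Pr[\mathcal E(T)]\le\rho^{s_1^\gamma}\Pr[\mathcal E(T_0)]\le\rho^{s_1^\gamma+2s_0^\gamma-2}.$$
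The function $\theta^\gamma+2(1-\theta)^\gamma$ is concave, and it equals $2$ at both $\theta=0$ and $\theta=1/2$. Taking $\theta=s_1/s$ gives $s_1^\gamma+2s_0^\gamma\ge2s^\gamma$. Since $\rho<1$, this completes the induction. □

*Proof of Theorem 3.1.* Part 1 is immediate from (3.1). In Part 2, some pattern of size $t$ has density at least $1/N=\rho^{t^\gamma}$.

For Part 3, assume $x\notin S$ and write $\Delta=\phi(S\cup\{x\},A)-\phi(S,A)\ge0$. If $\phi(S,A)=1$ then $\Delta=0$. Otherwise every pattern is light for $S$.

In the latter case, consider a translate $y+A(T)$ that lies in $S\cup\{x\}$ but not in $S$. Then $y=x+Au$ for some $u\in T$. Since $A$ is injective, the other points of the translate lie in $S$, so $\mathcal E(T+u)$ holds. Hence
$$p_T(S\cup\{x\},A)-p_T(S,A)\le\frac1N\sum_{u\in T}\mathbf 1[\mathcal E(T+u)].$$
Bounding the maximum over patterns by a sum and using Cauchy–Schwarz, we get in both cases
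$$\Delta^2\le\sum_T\frac{|T|}{N^2\rho^{2|T|^\gamma}}\sum_{u\in T}\mathbf 1[\mathcal E(T+u)].$$
A uniform linear map is injective with probability at least $1/2$, so conditioning on injectivity at most doubles the bound of Lemma 3.2. There are at most $2^m$ patterns. Thus $\mathbf E\Delta^2\le2^{m+1}t^2/(\rho N)^2=\sigma^2$. □

## 4. Estimating the distance to $k$-dimensionality

This section proves the upper bounds in Theorems 1.2 and 1.4.

**Theorem 4.1.** *Fix $t\ge2$ and $\epsilon>\lambda_t/2$. For large $k$, Algorithm **Estimate-Distance** estimates $\mathrm{dist}_k(f)$ for Boolean $f$ to within $\pm\epsilon$ with probability at least $2/3$. It makes $O(k^32^{(1-1/t)k})$ nonadaptive queries.*

> **Algorithm Estimate-Distance**
>
> **Inputs:** $k,t,\epsilon$.
>
> **Parameters:** $\eta=\min\{1,(2\epsilon-\lambda_t)/3\}$; $n'=O(k^2)$ as in Lemma 4.2; $M=\lceil2t\,2^{(1-1/t)k}\rceil$; a polynomial $P(y)=\sum_{i=0}^tc_iy^i$ within $\lambda_t$ of $|y|$ on $[-1,1]$.
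>
> 1. Choose a uniform $x_0\in V$ and a uniform linear map $B:\mathbb F_2^{n'}\to V$. Let $f'(z)=f(x_0+Bz)$.
> 2. Query $f'$ on $O(n'k)$ batches, each consisting of $M$ independent uniform points.
> 3. For each $H\le\mathbb F_2^{n'}$ of codimension $k$, call a batch *useful* if $t$ of its points lie in one coset of $H$. In each useful batch, take the lexicographically first set of $t$ indices with this property. If $z_1,\dots,z_t$ are these points, compute $\sum_ic_if'(z_1)\cdots f'(z_i)$. Let $X_H$ be the average over useful batches, or $0$ if there are none.
> 4. Output $(1-\max_HX_H)/2$.

We first show that Step 1 preserves the answer. Random restrictions were used for Fourier dimension in [AK13, Che26], and for general affine-invariant properties in [HL13].

**Lemma 4.2.** *For a suitable $n'=O(k(k+\log(1/\eta)))$, we have $|\mathrm{cor}_k(f')-\mathrm{cor}_k(f)|\le2\eta$ with probability at least $0.97$.*

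*Proof.* Put $\tau=\eta^22^{-k/2}/10$ and $\Lambda=\{\alpha:|\hat f(\alpha)|\ge\tau\}$. Write $f=F+g$, where $F=\sum_{\alpha\in\Lambda}\hat f(\alpha)\chi_\alpha$. Parseval's identity gives $|\Lambda|\le\tau^{-2}$, $\|g\|_\infty\le2/\tau$ and $\sum\hat g(\alpha)^4\le\tau^2$. Define $F'$ and $g'$ as in Step 1, and take $n'$ to be a large constant times $k\log(1/\tau)$.

We begin with $g$. We have
$$\sum_\beta\widehat{g'}(\beta)^4=\mathop{\mathbf E}_{z_1,z_2,z_3}\big[g'(z_1)g'(z_2)g'(z_3)g'(z_1+z_2+z_3)\big].$$
Three distinct points have independent uniform images under $z\mapsto x_0+Bz$. So the expectation of this sum is at most $\tau^2+3\cdot2^{-n'}(2/\tau)^4\le2\tau^2$. With probability at least $0.98$ the sum is at most $100\tau^2$. Fact 2.1 then gives $\mathrm{cor}_k(g')\le\eta$, and it also gives $\mathrm{cor}_k(g)\le\eta$.

Except with probability $(|\Lambda|+1)^{k+1}2^{-n'}\le0.01$, no nonzero sum of at most $k+1$ elements of $\Lambda$ lies in $\ker B^{\mathsf T}$. Then $B^{\mathsf T}$ preserves the linear independence of any set of at most $k+1$ elements of $\Lambda$. We claim that this implies $\mathrm{cor}_k(F')=\mathrm{cor}_k(F)$.

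Let $L'\le\mathbb F_2^{n'}$ have dimension at most $k$, and let $L$ be the span of $\{\alpha\in\Lambda:B^{\mathsf T}\alpha\in L'\}$. Then $\dim L\le k$, the map $B^{\mathsf T}$ is injective on $L$, and
$$F'_{L'^\perp}(z)=F_{L^\perp}(x_0+Bz).$$
By injectivity, $x_0+Bz$ is uniform modulo $L^\perp$. So the two projections have the same $L_1$ norm.

Conversely, $\mathrm{cor}_k(F)$ is attained at $L^\perp$ for some $L$ spanned by at most $k$ elements of $\Lambda$. This $L$ arises in the way just described from $L'=B^{\mathsf T}L$. The claim follows, and the triangle inequality finishes the proof. □

*Proof of Theorem 4.1.* The query bound is clear. Fix $H$ and put $K=2^k$. For large $k$ we have $M\le K$, so a given coset receives at least $t$ points of a batch with probability at least
$$\binom Mt K^{-t}(1-1/K)^M\ge\frac14\Big(\frac M{tK}\Big)^t\ge\frac1K.$$
Occupancy numbers are negatively associated [DR98]. A batch is therefore useful with probability at least $1-(1-1/K)^K>1/2$.

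The indices chosen in Step 3 depend only on the partition of the batch induced by the cosets. Given that partition, the chosen coset is uniform, and $z_1,\dots,z_t$ are independent and uniform in it. So each useful batch produces a number with mean $\mathbf E_zP(f'_H(z))$ and absolute value at most the constant $\sum|c_i|$.

There are at most $2^{n'k}$ subspaces $H$. By Hoeffding's inequality and a union bound, $O(n'k)$ batches ensure that with probability $0.99$ every $X_H$ is within $\eta$ of $\mathbf E_zP(f'_H(z))$. That mean is within $\lambda_t$ of $\|f'_H\|_1$. By Lemma 4.2, with probability at least $0.96$ the number $\max_HX_H$ is within $\lambda_t+3\eta\le2\epsilon$ of $\mathrm{cor}_k(f)$. Now apply Fact 2.1. □

Since $\lambda_t=O(1/t)$, we may take $t=O(1/\epsilon)$. This gives the upper bound in Theorem 1.2.

## 5. Lower bounds

The classical lower bounds of [BFNR08, GOS+11] compare a periodic function with a random one. Two points in one coset already distinguish their local distributions, so those bounds stop at $2^{k/2}$, and Fourier sampling defeats them. For quantum testers, [Che26] proves a bound of $\Omega(k)$. We use distributions that agree to higher order on each coset. Related ideas, with hidden subcubes in place of hidden subspaces, appear in lower bounds for tolerant junta testing [PRW22, CP23].

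### 5.1. Hiding a distribution on the cosets of a subspace

Let $U=\mathbb F_2^j$, $m=2^j$, $n=k+j$ and $\Sigma=\mathbb F_2^r$. Given a distribution $\mathcal D$ on $\Sigma^U$, define two distributions on functions $f:V\to\Sigma$.

- $\mathcal D_{\rm yes}$: Choose a uniform injective linear map $A:U\to V$. Fix a representative $x_C$ of each coset $C$ of $H=A(U)$. Independently for each $C$, draw $(f(x_C+Au))_{u\in U}$ from $\mathcal D$.
- $\mathcal D_{\rm no}$: Choose $f$ uniformly at random.

The *advantage* of an algorithm is the absolute difference between its acceptance probabilities under these two distributions.

**Theorem 5.1. [Hidden Coset Theorem]**

1. *If $\mathcal D$ is $(t-1)$-wise uniform, then every adaptive classical $q$-query algorithm has advantage at most $6q/2^{(1-1/t)k}$.*
2. *If $\mathcal D$ is $(2t-2)$-wise uniform, where $2\le 2t-2\le m$, then every quantum $q$-query algorithm has advantage at most $6q\sigma$, with $\sigma$ as in Theorem 3.1. For fixed $j$, constant advantage therefore requires $\Omega(2^{(1-t^{-\gamma})k})$ queries.*

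*Proof of Part 1.* We may assume that the algorithm is a deterministic decision tree. Fix a leaf, and let $S$ be the set queried on the path to it. For any $A$ under which every coset contains fewer than $t$ points of $S$, the values on $S$ are uniform. By Proposition 2.2, the probability of the leaf under $\mathcal D_{\rm yes}$ is at least $1-6q/2^{(1-1/t)k}$ times its probability under $\mathcal D_{\rm no}$. Summing over leaves bounds the total variation distance. □

For Part 2 we expand the algorithm's state in characters of the oracle, as in Zhandry's compressed oracle method [Zha19]. We then damp each term by the cutoff. Slowly varying weights on query sets are used similarly in the dual learning graphs of Belovs and Rosmanis [BR14]. What is new here is the choice of weights in Theorem 3.1.

*Proof of Part 2.* The algorithm alternates fixed unitaries with the phase oracle
$$O_f|x,v,w\rangle=(-1)^{\langle v,f(x)\rangle}|x,v,w\rangle\qquad(x\in V,\ v\in\Sigma),$$
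and accepts according to a projection $\Pi$. For $D:V\to\Sigma$ put $\chi_D(f)=(-1)^{\sum_x\langle D(x),f(x)\rangle}$. The state after $i$ queries has a unique expansion
$$\psi_i(f)=\sum_D\chi_D(f)\,\psi_{i,D}.$$
Only terms with $|\mathrm{supp}\,D|\le i$ occur, and $\sum_D\|\psi_{i,D}\|^2=1$ by Parseval's identity.

Write $\phi_A(D)=\phi(\mathrm{supp}\,D,A)$, and call $D$ *good for $A$* if $\phi_A(D)<1$. A good $D$ has at most $t-1$ nonzero entries on each coset. So if $D\ne D'$ are good, then $D+D'$ is nonzero and has at most $2t-2$ nonzero entries on each coset. The hypothesis on $\mathcal D$ gives:

$(*)$ *Under $\mathcal D_{\rm yes}$ conditioned on $A$, the functions $\chi_D$ with $D$ good are orthonormal.*

Let $J_A$ be the operator on expansions that multiplies the term indexed by $D$ by $1-\phi_A(D)$. For a vector $\xi$ depending on $A$ and $f$, put $\|\xi\|_*^2=\mathbf E_{(A,f)\sim\mathcal D_{\rm yes}}\|\xi\|^2$. We show that
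$$\|\psi_i-J_A\psi_i\|_*\le\sqrt2\,i\sigma.\tag{5.1}$$

For $i=0$ this is Theorem 3.1(1). Fixed unitaries commute with $J_A$, and they and $O_f$ preserve $\|\cdot\|_*$. It therefore suffices to prove that $\|(O_fJ_A-J_AO_f)\psi_i\|_*\le\sqrt2\sigma$.

Let $\psi_{D,x,v}$ be the component of $\psi_{i,D}$ whose query register is $|x,v\rangle$. Let $D^{x,v}$ be $D$ with $v$ added at position $x$. Then
$$(O_fJ_A-J_AO_f)\psi_i=\sum_{x,v}\sum_D\big(\phi_A(D^{x,v})-\phi_A(D)\big)\,\chi_{D^{x,v}}\,\psi_{D,x,v}.$$
Different pairs $(x,v)$ give orthogonal vectors. Fix $A,x,v$, and split the nonzero terms of the inner sum into two groups.

- In the first group, $D$ is good. The functions $\chi_{D^{x,v}}=(-1)^{\langle v,f(x)\rangle}\chi_D$ are orthonormal by $(*)$, since they share the same sign factor.
- In the second group, $\phi_A(D)=1$. The term is nonzero, so $D^{x,v}$ is good, and again $(*)$ applies.

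Thus, conditioned on $A$, the expected squared norm is at most
$$2\sum_{x,v,D}\big(\phi_A(D^{x,v})-\phi_A(D)\big)^2\|\psi_{D,x,v}\|^2.$$
The supports of $D$ and $D^{x,v}$ differ at most in $x$, and the vectors $\psi_{D,x,v}$ do not depend on $A$. By Theorem 3.1(3), the average over $A$ is at most $2\sigma^2$. This proves (5.1).

Let $p_{\rm yes}$ and $p_{\rm no}$ be the acceptance probabilities. We have $\sqrt{p_{\rm yes}}=\|\Pi\psi_q\|_*$ and $p_{\rm no}=\sum_D\|\Pi\psi_{q,D}\|^2$. By $(*)$,
$$\|\Pi J_A\psi_q\|_*^2=\sum_D\mathbf E_A\big[(1-\phi_A(D))^2\big]\,\|\Pi\psi_{q,D}\|^2.$$
Adding the points of $\mathrm{supp}\,D$ one at a time, Theorem 3.1 gives $\mathbf E_A[\phi_A(D)^2]\le(q\sigma)^2$. By the triangle inequality, $\|\Pi J_A\psi_q\|_*$ is within $q\sigma$ of $\sqrt{p_{\rm no}}$. With (5.1) we get $|\sqrt{p_{\rm yes}}-\sqrt{p_{\rm no}}|\le3q\sigma$, and hence $|p_{\rm yes}-p_{\rm no}|\le6q\sigma$. □

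To apply the theorem we need the agreement under each distribution. For $y\in\Sigma^U$, let $\mathrm{pl}(y)$ be the fraction of positions occupied by a most frequent symbol.

**Lemma 5.2.** *Fix $j$, $\Sigma$ and $\mathcal D$. With probability $1-o(1)$, we have $\mathrm{agr}_k(f)\ge\mathbf E_{\mathcal D}[\mathrm{pl}]-o(1)$ under $\mathcal D_{\rm yes}$, and $\mathrm{agr}_k(f)\le\mathbf E_{\rm unif}[\mathrm{pl}]+o(1)$ under $\mathcal D_{\rm no}$.*

*Proof.* For a fixed subspace of dimension $j$, the best agreement is the average of $\mathrm{pl}$ over its $2^k$ cosets. Under $\mathcal D_{\rm yes}$, apply Hoeffding's inequality to the hidden subspace. Under $\mathcal D_{\rm no}$, apply it to each of the at most $2^{nj}$ subspaces and take a union bound. □

### 5.2. Adaptive and quantum lower bounds

**Theorem 5.3.** *Fix $j\ge2$. There are $0<\epsilon_1<\epsilon_2<1/2$ with $\epsilon_2-\epsilon_1=\frac13 2^{-3j/2}$ for which the following holds. Distinguishing $\mathrm{dist}_k(f)\le\epsilon_1$ from $\mathrm{dist}_k(f)\ge\epsilon_2$, for Boolean functions of $k+j$ variables, requires*
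$$\Omega\big(2^{(1-2^{-j})k}\big)\ \text{classical queries}\qquad\text{and}\qquad\Omega\big(2^{(1-(2/3)^{j-1})k}\big)\ \text{quantum queries}.$$

*Proof.* Let $\mathcal D$ be uniform on the strings $y\in\{-1,1\}^U$ with $\prod_uy_u=-1$. It is $(m-1)$-wise uniform, and its density with respect to the uniform distribution is $1-\prod_uy_u$. Since $\mathrm{pl}(y)=\frac12+\frac1{2m}|\sum_uy_u|$,
$$\mathbf E_{\mathcal D}[\mathrm{pl}]-\mathbf E_{\rm unif}[\mathrm{pl}]=-\frac1{2m\,2^m}\sum_{i=0}^m(-1)^i\binom mi|m-2i|.$$
The sum is the $m$th forward difference of $i\mapsto|m-2i|$ at $0$. The second forward difference of this function is $4$ at $i=m/2-1$ and $0$ elsewhere. As $m/2-1$ is odd, the sum equals $-4\binom{m-2}{m/2-1}$. Using $\binom{2s}s\ge4^s/(2\sqrt s)$, we obtain
$$\mathbf E_{\mathcal D}[\mathrm{pl}]-\mathbf E_{\rm unif}[\mathrm{pl}]=\frac1{2m}\binom{m-2}{m/2-1}2^{-(m-2)}\ge\frac1{2m\sqrt{2m}}>\frac13m^{-3/2}.$$
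Choose $\epsilon_1$ and $\epsilon_2$, with the stated difference, strictly between $1-\mathbf E_{\mathcal D}[\mathrm{pl}]$ and $1-\mathbf E_{\rm unif}[\mathrm{pl}]$. By Lemma 5.2, a tester has advantage at least $1/3-o(1)$. Apply Theorem 5.1(1) with $t=m$. Apply Theorem 5.1(2) with $t=m/2$, for which $t^{-\gamma}=(2/3)^{j-1}$. □

*Proof of Theorem 1.2.* The upper bound was proved in Section 4. For the lower bounds, let $m=2^j$ be the largest power of two with $2\epsilon<\frac13m^{-3/2}$. Then $m\ge4$ and $m\ge\frac12(6\epsilon)^{-2/3}$. An estimate to within $\pm\epsilon$ solves the problem of Theorem 5.3. Finally, $1/m=O(\epsilon^{2/3})$ and $(m/2)^{-\gamma}=O(\epsilon^{2\gamma/3})$ with absolute constants, and $2\gamma/3>0.38$. □

*Proof of Theorem 1.3.* For $j=2$, the two limiting distances in the proof of Theorem 5.3 are $1/4$ and $5/16$. We scale them down.

Choose a dyadic rational $\theta$ with $\theta/4<\epsilon_1$ and $5\theta/16>\epsilon_2$. Note that $\theta<0.16$. Fix an even $s\ge2$ and a set $Y\subseteq\mathbb F_2^s$ of density $\theta$. Let $G(y)=(-1)^{y_1y_2+\dots+y_{s-1}y_s}$. Given a Boolean $f$ on $k-s+2$ variables, define a function of $k+2$ variables by
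$$F(y,x)=\begin{cases}f(x)&y\in Y,\\ G(y)&y\notin Y.\end{cases}$$

Consider a two-dimensional subspace $H$. Suppose that it contains a vector whose $y$-part $h$ is nonzero. Since $G(y)\ne G(y+h)$ for half of all $y$, every function constant on the cosets of $H$ is at distance at least $1/4$ from $G$. Its distance from $F$ is then at least $1/4-\theta>\epsilon_2$.

Over the remaining subspaces $H$, the least distance from $F$ is exactly $\theta\cdot\mathrm{dist}_{k-s}(f)$. So a tester applied to $F$ distinguishes $\mathcal D_{\rm yes}$ from $\mathcal D_{\rm no}$, with $j=2$ and $k-s$ in place of $k$. Each query to $F$ costs $O(1)$ queries to $f$. The bounds follow as in Theorem 5.3. □

### 5.3. The nonadaptive lower bound

*Proof of Theorem 1.4.* The upper bound is Theorem 4.1.

By duality for uniform approximation, there is a signed measure of total variation $1$ on $[-1,1]$ that annihilates polynomials of degree below $t$ and gives $|y|$ the integral $\lambda_{t-1}$. Twice its positive part and twice its negative part are probability measures $\nu_+$ and $\nu_-$. They have the same first $t-1$ moments, and
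$$\mathbf E_{\nu_+}|y|-\mathbf E_{\nu_-}|y|=2\lambda_{t-1}>4\epsilon.$$

Let $n=2k$ and choose a uniform $H$ of codimension $k$. Define a real function $g$ by assigning to each coset an independent value from $\nu_\pm$. Then draw the values $f(x)\in\{-1,1\}$ independently, with means $g(x)$.

By Hoeffding's inequality, with probability $1-o(1)$ all Fourier coefficients of $f-g$ are $O(\sqrt k\,2^{-k})$, so $\mathrm{cor}_k(f-g)=O(\sqrt k\,2^{-k/2})$. With probability $1-o(1)$ we also have $\mathrm{cor}_k(g)=\|g\|_1=\mathbf E_{\nu_\pm}|y|+o(1)$. The distances in the two cases thus differ by more than $2\epsilon$, and an estimator has advantage at least $1/3-o(1)$.

If each coset contains fewer than $t$ query points, the answers have the same distribution in both cases, because the moments match. The query set is chosen in advance, so Proposition 2.2 gives $q=\Omega(2^{(1-1/t)k})$. □

## 6. Applications to Simon's problem and proofs of proximity

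### 6.1. Simon's problem with low agreement

The lower bounds here use hash functions with limited independence and one unusually large bucket. Such examples are known from [ADM+99, KS15]; we give the constructions that we need.

*Proof of Theorem 1.5.* **Part 1.** One run of Simon's circuit outputs $\alpha$ with probability $\mu(\alpha)=\sum_v\widehat{\mathbf 1_{f=v}}(\alpha)^2$. Let $\pi_C$ be the distribution of $f$ on a coset $C$ of $H$. By Parseval's identity, $\mu(H^\perp)=\mathbf E_C\sum_v\pi_C(v)^2$. Hence
$$\big(\mathbf E_C\max_v\pi_C(v)\big)^2\le\mu(H^\perp)\le\mathbf E_C\max_v\pi_C(v).$$
So $\max_{\dim L\le k}\mu(L)$ is at least $a^2$ in one case and at most $b$ in the other.

The subspaces of dimension at most $k$ have VC dimension at most $k$, since a shattered set is linearly independent and lies in one of them. By uniform convergence for VC classes [Tal94], $O(k/(a^2-b)^2)$ samples estimate every $\mu(L)$ to within $(a^2-b)/3$ with probability $2/3$.

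For the other two parts, note that if $|\Sigma|\ge m$ then
$$\mathbf E_{\rm unif}[\mathrm{pl}]\le\frac{\log(e|\Sigma|)}m.\tag{6.1}$$
Indeed, the number $X_v$ of occurrences of a symbol satisfies $\mathbf E\,2^{X_v}\le e$, and $2^{\mathbf E\max_vX_v}\le\sum_v\mathbf E\,2^{X_v}$.

**Part 2.** Let $m$ be the largest power of $4$ with $m^{-1/2}\ge a$, and take $|\Sigma|=m$. Choose a random $s\in\{\sqrt m,\sqrt m+1\}$ with $\mathbf E[s(s-1)]=m-1$. Form one block from $s$ uniformly chosen positions, and let the other positions be singleton blocks. Label the blocks by a uniformly random injection into $\Sigma$. This defines $\mathcal D$.

Two given positions agree with probability $1/m$, and $\mathcal D$ is invariant under permutations of $\Sigma$. So it is pairwise uniform. Every function drawn from $\mathcal D_{\rm yes}$ has agreement at least $m^{-1/2}\ge a$. On the other hand, (6.1) is at most $4a^2\log(e/a^2)<14a^2\log(1/a)$. Apply Lemma 5.2 and Theorem 5.1(2) with $t=2$, for which $1-t^{-\gamma}=1/3$.

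**Part 3.** Choose $t\ge2$ with $t^{-\gamma}\le\delta$, and let $d=2t-2$. Let $K$ be the largest power of two with $K^{-d}/3\ge a$. It is large when $a$ is small. Take $m=K^{d+1}/2$ and $\Sigma=\mathbb F_K^d\times\mathbb F_K$.

To draw from $\mathcal D$, choose the first components of all $m$ symbols independently and uniformly. This sorts the positions into $K^d$ buckets. Then, independently in each bucket, choose the second components as follows.

- If the bucket has at most $K$ positions, evaluate a uniform polynomial of degree less than $d$ over $\mathbb F_K$ at distinct points.
- Otherwise, choose the second components independently and uniformly.

Given the first components, the second components are $d$-wise uniform. Hence $\mathcal D$ is $d$-wise uniform.

By a Chernoff bound, all buckets have size in $[K/4,K]$ with probability tending to $1$ as $K\to\infty$. Each then receives a constant polynomial with probability $K^{1-d}$, so some bucket does so except with probability at most $e^{-K}$. For large $K$, therefore,
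$$\mathbf E_{\mathcal D}[\mathrm{pl}]\ge\frac K{5m}=\frac25K^{-d}>a.$$
Meanwhile (6.1) is $O(dK^{-d-1}\log K)$, which is less than $a^{1+1/(2d)}$ for small $a$. Lemma 5.2 and Theorem 5.1(2) give the result with $c=1/(2d)$. □

### 6.2. Proofs of proximity

A *proof of proximity* is a short string given to a tester. Some string must make the tester accept each input in the property, and inputs that are $\epsilon$-far must be rejected with probability $2/3$ for every string. Gur and Rothblum [GR18] showed that logarithmic-length proofs can replace an almost linear number of classical queries. A polynomial separation from quantum testers appears in [DGRT22]. Theorem 5.1 gives an almost linear one.

**Corollary 6.1.** *For every $\delta>0$ there are an $\epsilon>0$ and an affine-invariant property of Boolean truth tables of length $N=2^n$ with the following behavior at distance $\epsilon$. The property has a proof of proximity of length $O(\log N)$ that is checked with $O(1)$ classical queries, but every quantum tester without a proof needs $\Omega(N^{1-\delta})$ queries.*

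*Proof.* Choose $j\ge2$ with $(2/3)^{j-1}\le\delta$, and let $\epsilon=2^{-j-2}$. The property is that for some $j$-dimensional subspace $H$, the product of $f$ over every coset of $H$ is $1$.

The proof is a basis of $H$, and the verifier checks $O(1/\epsilon)$ random cosets. A violated coset can be repaired by changing one value. So an $\epsilon$-far function violates at least an $\epsilon$ fraction of the cosets of every $H$.

With probability $1-o(1)$, a uniform function violates a $1/2-o(1)$ fraction of the cosets of every $H$, and is therefore $\epsilon$-far. If $\mathcal D$ is uniform on the strings with product $1$, then $\mathcal D_{\rm yes}$ is supported on the property. Apply Theorem 5.1(2) with $t=2^{j-1}$. □
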